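# THE PRICE OF SUPERLINEAR CONVERGENCE IN A SMOOTHING NEWTON METHOD FOR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the one-step smoothing Newton method with Armijo backtracking and the penalized smoothing function of Zheng and Liu. The method steers its smoothing parameter towards a target $\beta(s)$, where $s$ is the current residual. For targets between linear and quadratic that satisfy mild monotonicity conditions, we determine the worst-case number of iterations needed to reach residual $\varepsilon$, up to a constant factor. The problems have a fixed dimension $n\ge7$ and Lipschitz Jacobians that are uniformly $P$-matrices, with fixed, sufficiently large bounds on the data. The linear target of Zheng and Liu gives $\Theta(\log(1/\varepsilon))$, and it never gives the superlinear convergence claimed for it. A target of order $p\in(1,2]$ restores that convergence but raises the count to $\Theta(\varepsilon^{1-p})$. The best count over all these targets is $\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. The lower bounds hold on linear problems with one $7\times7$ $P$-matrix, which depends only on the line search.

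AMS Mathematics Subject Classification: 90C33, 65K05, 90C60.

*Key words and phrases*: Nonlinear complementarity problem, smoothing Newton method, $P$-matrix, iteration complexity, lower bound.

## 1. Introduction

Given a continuously differentiable map $F:R^n\to R^n$, the nonlinear complementarity problem asks for a point $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.\tag{1}$$

A one-step smoothing Newton method rewrites (1) as an equation $H(\mu,x)=0$ that is smooth for $\mu>0$. Each iteration solves a Newton system, perturbed so that a unit step would move $\mu$ to $\beta(\|H\|)$, and then backtracks on $\|H\|$. We call $\beta$ the *centering function*. The scheme is due to Qi, Sun and Zhou [11], who took $\beta$ quadratic near zero and obtained local quadratic convergence. Zhang and Gao [13] gave a variant with both global linear and local quadratic convergence under suitable conditions. Zheng and Liu [14] added a penalty term to the Chen-Harker-Kanzow-Smale (CHKS) function [4, 7] and took $\beta$ linear near zero. They also stated a superlinear and quadratic convergence theorem.

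Iteration bounds are known for related path-following methods. Burke and Xu [2, 3] proved global linear convergence and, for linear problems with a $P$-matrix, an $O(\log(1/\varepsilon))$ bound. Dai, Diao, Liu and Zhang [5] recently obtained a polynomial bound for symmetric cone programming. The closest negative results that we know concern the unsmoothed Newton-min method. Ben Gharbia and Gilbert [1] showed that its unit steps can cycle for a $P$-matrix of order three. Dussault, Frappier and Gilbert [6] showed that its Harker-Pang globalization can take $n$ iterations. We borrow the use of cyclic symmetry from [1]. Our cycle, however, consists of arbitrarily short steps, all selected by the Armijo rule.

In this paper, we ask how far the method of [14] can be improved by changing $\beta$. We allow every centering function satisfying Assumption 1, which places it between linear and quadratic. We work in a class of uniformly nonsingular problems of fixed dimension $n\ge7$, with sufficiently large fixed bounds on the data (Definition 1). The results are as follows.

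(a) With the centering function of [14], the iterates $(\mu_k,x^k)$ never converge superlinearly. The residual falls below $\varepsilon$ after $\Theta(\log(1/\varepsilon))$ iterations.

(b) For general $\beta$, the worst-case count is $\Theta(\varepsilon/\beta(\varepsilon)+\Lambda(\varepsilon))$, where $\Lambda$ is the length of an explicit scalar recursion. In particular, the usual quadratic centering converges quadratically on every problem of the class, yet needs $\Theta(1/\varepsilon)$ iterations in the worst case.

(c) The best worst-case count over these centering functions is $\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$.

The main contribution is the lower bound in (b). It holds with or without the penalty term. The hard problems are linear, their matrix is fixed, and the inverse Newton matrices remain uniformly bounded. Only the constant vector varies with $\varepsilon$.

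Section 2 describes the method and proves that it is well defined. Section 3 gives the upper bound and the local rate. Section 4 constructs the hard problems and completes the proofs of (b) and (c).

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $a_+=\max\{a,0\}$, and $e=(1,1,1)^T$. Minima and positive parts of vectors are taken componentwise. Subscripts $\mu,a,b$ on a function denote partial derivatives. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, constants depend only on $n$, the bound $L$ below, the parameters of the algorithm and $\beta$.

## 2. Preliminaries and smoothing method

A square matrix is a *$P$-matrix* if all its principal minors are positive.

**Definition 1.** For $L\ge1$, the class $\mathcal F(n,L)$ consists of the pairs $(F,x^0)$ with the following properties: $\|x^0\|\le L$, $\|F(0)\|\le L$, and $F'$ is Lipschitz with constant $L$. Moreover, for every $x\in R^n$, $\|F'(x)\|\le L$ and all principal minors of $F'(x)$ are at least $1/L$.

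Such maps are $P$-functions [8], and hence $P_0$-functions, as required in [14].

Fix $t\ge0$ and put $S(\mu,a)=a+\sqrt{a^2+\mu^2}$. The smoothing function of [14] is $\phi=\phi_1+\phi_2$, where
$$\phi_1(\mu,a,b)=a+b-\sqrt{(a-b)^2+\mu^2},\qquad \phi_2(\mu,a,b)=t\,S(\mu,a)S(\mu,b).$$
For $t=0$ it is the CHKS function. It is symmetric in $a,b$, and
$$\phi(0,a,b)=2\min\{a,b\}+4ta_+b_+.$$
The function $\phi_1$ is concave. At a point $\zeta=(\mu,a,b)$ with $\mu>0$, differentiation gives
$$\begin{gathered}\phi_a>0,\qquad\phi_b>0,\qquad\phi_a+\phi_b\ge2,\\ \|\nabla\phi_1\|\le C,\qquad\|\nabla\phi_2\|\le C\|\zeta\|,\qquad\|\nabla^2\phi\|\le C(1+\|\zeta\|)/\mu.\end{gathered}\tag{2}$$
Since $\phi_j$ is positively homogeneous of degree $j$, Euler's identity gives
$$\nabla\phi(\zeta)^T\zeta=\phi(\zeta)+\phi_2(\zeta).\tag{3}$$

Fix $\sigma\in(0,1]$. For $z=(\mu,x)$, let
$$\zeta_i=(\mu,x_i,F_i(x)),\qquad\Phi_i(z)=\phi(\zeta_i),\qquad H(z)=(\sigma\mu,\Phi(z)).$$
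Then $H(z)=0$ exactly when $\mu=0$ and $x$ solves (1).

Fix also $\mu_0>0$ and $\delta,\tau\in(0,1)$. The line search uses either $g(\lambda)=1-\tau\lambda$ or, provided $\tau<1/2$, $g(\lambda)=\sqrt{1-2\tau\lambda}$. In both cases,
$$1-\lambda<g(\lambda)\le1-\tau\lambda,\qquad g(\lambda)=1-\tau\lambda+O(\lambda^2)\qquad(0<\lambda\le1).\tag{4}$$

**Assumption 1.** The centering function $\beta:(0,\infty)\to(0,\mu_0]$ satisfies:

(a) $\beta$ is nondecreasing, and $\sigma\beta(s)\le\eta s$ for some $\eta<1-\tau$;

(b) $\beta(s)/s^2$ is nonincreasing;

(c) $\omega(s):=s/\beta(s)$ is nonincreasing on some interval $(0,s_*]$.

This assumption is in force throughout. It implies that either $\omega$ is bounded near zero or $\omega(s)\to\infty$ as $s\to0$. It also implies, for positive arguments in a fixed bounded interval,
$$\Big|\log\frac{\beta(s)}{\beta(s')}\Big|\le2\Big|\log\frac s{s'}\Big|,\qquad s^2\le C\beta(s),\qquad c\le\omega(s)\le C\omega(\varepsilon)\ \text{ if }\varepsilon\le s.\tag{5}$$

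**Algorithm 2.1.**

**Step 0:** Set $z^0=(\mu_0,x^0)$ and $k=0$.

**Step 1:** Put $s_k=\|H(z^k)\|$ and solve
$$H(z^k)+H'(z^k)\Delta z^k=(\sigma\beta(s_k),0).\tag{6}$$

**Step 2:** Let $\lambda_k$ be the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ with
$$\|H(z^k+\lambda\Delta z^k)\|\le g(\lambda)s_k.\tag{7}$$

**Step 3:** Set $z^{k+1}=z^k+\lambda_k\Delta z^k$, increase $k$ by one, and return to Step 1.

The algorithm stated in [14] is the case of linear $g$ and
$$\beta(s)=\mu_0\min\{1,\ \gamma\sigma\sqrt s,\ \gamma s\},\qquad\gamma\mu_0<1.\tag{8}$$
Our $\tau$ is the product $\tau(1-\gamma\mu_0)$ of that paper. Its initial condition $\gamma s_0<1$ makes the first entry of the minimum inactive. The centering and line search rules of [11], applied to the present $H$, correspond to $\beta(s)=\gamma\mu_0\min\{1,s^2\}$ and the second choice of $g$. Both centering functions satisfy Assumption 1.

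Define
$$\Omega=\{z:\ \mu>0,\ \ \beta(\|H(z)\|)\le\mu\le\mu_0,\ \ \|H(z)\|\le s_0\}.$$
For $z\in\Omega$, we write $s=\|H(z)\|$ and denote the direction (6) at $z$ by $\Delta z$.

**Lemma 1.** *Let $(F,x^0)\in\mathcal F(n,L)$. Problem (1) has a unique solution $x^*$, and $\|x^*\|\le C$. All matrices in the Clarke Jacobian of $H$ at $z^*=(0,x^*)$ are nonsingular. For $z\in\Omega$,*
$$\|z-z^*\|\le Cs,\qquad\|H'(z)^{-1}\|\le C,\qquad\|\Delta z\|\le Cs.$$

*Proof.* By (2), the Jacobian of $\Phi$ with respect to $x$ has the form
$$D'(I-D+DF'(x)),$$
where $D,D'$ are diagonal, $0\le D\le I$ and $D'\ge2I$. The determinant of $I-D+DF'(x)$ is a convex combination of $1$ and the principal minors of $F'(x)$. It is therefore at least $1/L$, and the inverse Jacobian is uniformly bounded.

Hadamard's theorem [9, Theorem 5.3.10] states that a $C^1$ map of $R^n$ with uniformly bounded inverse Jacobian is a homeomorphism onto $R^n$. Thus $\Phi(\mu,\cdot)$ is onto and has a Lipschitz inverse:
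$$\|x-x'\|\le C\|\Phi(\mu,x)-\Phi(\mu,x')\|.\tag{9}$$
By continuity, (9) also holds for $\mu=0$. Taking $x'=0$ shows that the zeros of $\Phi(\mu,\cdot)$ are bounded by $C$ for $0<\mu\le\mu_0$. Any accumulation point as $\mu\to0$ solves (1), and (9) gives uniqueness.

Since $\|\Phi(\mu,x^*)\|\le C\mu$, inequality (9) also gives $\|z-z^*\|\le Cs$. Hence $\Omega$ is uniformly bounded, and so is $\phi_\mu$ on it. The remaining estimates follow from the block triangular form of $H'$. Finally, at $z^*$ the displayed form of the Jacobian is preserved by limits and convex combinations, which proves the assertion about the Clarke Jacobian. □

**Theorem 1.** *For $(F,x^0)\in\mathcal F(n,L)$, Algorithm 2.1 is well defined, its iterates lie in $\Omega$, and*
$$\beta(s_k)\le\mu_{k+1}\le\mu_k,\qquad\lambda_k\ge\frac c{\omega(s_k)},\qquad\sigma\beta(s_k)\le s_{k+1}\le\Big(1-\frac c{\omega(s_k)}\Big)s_k.$$
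*In particular, $z^k\to z^*$.*

*Proof.* The argument is a quantitative form of the one in [11]. Clearly $z^0\in\Omega$. If $z^k\in\Omega$, the first component of $z^k+\lambda\Delta z^k$ is
$$(1-\lambda)\mu_k+\lambda\beta(s_k)\in[\beta(s_k),\mu_k]\qquad(0\le\lambda\le1).\tag{10}$$
By (2), $H'$ is Lipschitz along this segment with constant $C/\beta(s_k)$. Lemma 1 yields
$$\|H(z^k+\lambda\Delta z^k)\|\le\big(1-(1-\eta)\lambda+C\lambda^2\omega(s_k)\big)s_k.$$
Since $1-\eta>\tau$, test (7) holds for all $\lambda\le c/\omega(s_k)$. This gives the bound on $\lambda_k$ and the upper bound on $s_{k+1}$. The other bounds follow from (10) and $s_{k+1}\ge\sigma\mu_{k+1}$. Monotonicity of $\beta$ gives $z^{k+1}\in\Omega$. Convergence follows from (5) and Lemma 1. □

**Corollary 1.** *Suppose that the algorithm of [14], applied to any continuously differentiable $P_0$-function, converges to a zero $z^*$ of $H$. Then*
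$$\liminf_{k\to\infty}\|z^k-z^*\|^{1/k}\ge\gamma\sigma\mu_0>0.$$

*Proof.* Relation (10) uses only the first row of (6) and the decrease of $s_k$, so it holds here too. Once $s_k\le\sigma^2$, it gives $\mu_{k+1}\ge\gamma\mu_0s_k\ge\gamma\sigma\mu_0\mu_k$. Now use $\|z^k-z^*\|\ge\mu_k$. □

Thus parts (b) and (c) of [14, Theorem 4] do not hold. Their proof treats the centering term, a fixed multiple of $\|H(z^k)\|$, as $o(\|z^k-z^*\|)$. The natural repair is to make $\beta$ vanish faster. We now determine what this costs.

## 3. Convergence analysis

Define the worst-case count
$$N(\varepsilon)=\sup_{(F,x^0)\in\mathcal F(n,L)}\ \min\{k:s_k\le\varepsilon\}.$$
We compare the algorithm with the scalar recursion
$$r_0=\sigma\mu_0,\qquad r_{k+1}=\sigma\beta(r_k),\qquad\Lambda(\varepsilon)=\min\{k:r_k\le\varepsilon\}.$$
By Theorem 1, every run satisfies $s_k\ge r_k$ and so needs at least $\Lambda(\varepsilon)$ iterations. We have $cr_k^2\le r_{k+1}\le\eta r_k$, and $r_k/r_{k+1}\le C\omega(\varepsilon)$ while $r_k>\varepsilon$. For small $\varepsilon$, it follows that
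$$c\max\Big\{\log\log\frac1\varepsilon,\ \frac{\log(1/\varepsilon)}{\log(2+\omega(\varepsilon))}\Big\}\le\Lambda(\varepsilon)\le C\log\frac1\varepsilon.\tag{11}$$

The next lemma is the usual semismooth Newton estimate [11, 12], with its dependence on nearly degenerate indices made explicit. Put $d_i=|x_i^*-F_i(x^*)|$, and read $\min\{d_i,s^2/d_i\}$ as zero when $d_i=0$.

**Lemma 2.** *There is $C_0\ge1$ such that, for $(F,x^0)\in\mathcal F(n,L)$ and $z\in\Omega$,*
$$\|H(z+\Delta z)\|\le C_0\max\Big\{\beta(s),\ \max_i\min\{d_i,s^2/d_i\}\Big\}.$$

*Proof.* Equation (6) gives
$$H'(z)(z+\Delta z-z^*)=(\sigma\beta(s),0)-\big[H(z)-H'(z)(z-z^*)\big].$$
The first component of the bracket is zero. By Lemma 1, (3) and the Lipschitz continuity of $F'$, its component belonging to $\Phi_i$ is
$$\nabla\phi(\zeta_i)^T\zeta_i^*-\phi_2(\zeta_i)+O(s^2).$$
By the symmetry of $\phi$, we may suppose that $\zeta_i^*=(0,d_i,0)$. For $\zeta_i=(\mu,a,b)$, the first two terms equal
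$$d_i\Big(1-\frac{a-b}{\sqrt{(a-b)^2+\mu^2}}\Big)-t\,S(\mu,b)\big[S(\mu,a)-d_iS_a(\mu,a)\big].$$

The first expression is $d_i(1-\cos\alpha)$, where $\alpha$ is the angle between $(\mu,a-b)$ and $(0,1)$. The vector $(\mu,a-b)$ is within $O(s)$ of $(0,d_i)$. Hence this expression is at most $\min\{2d_i,Cs^2/d_i\}$.

In the second expression, $S(\mu,b)=O(s)$. By Euler's identity, the bracket equals $\mu S_\mu+(a-d_i)S_a=O(s)$. So this expression is $O(s^2)=O(\beta(s))$.

The result now follows from the bound on $H'(z)^{-1}$ and the Lipschitz continuity of $H$ on bounded sets. □

**Theorem 2.** *(a) As $\varepsilon\to0$, $N(\varepsilon)=O(\omega(\varepsilon)+\Lambda(\varepsilon))$.*

*(b) Suppose that $\omega(s)\to\infty$ as $s\to0$. On each problem in $\mathcal F(n,L)$, eventually $\lambda_k=1$ and $s_{k+1}=\Theta(\beta(s_k))$. In this part the constants may depend on the problem.*

*Proof.* Part (b) follows from Lemma 2, (5) and Theorem 1.

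For (a), if $\omega$ is bounded near zero, Theorem 1 and (11) give $N(\varepsilon)=O(\log(1/\varepsilon))=O(\Lambda(\varepsilon))$.

Otherwise, put $\vartheta=g(1)/(2C_0)$. Choose $\bar s\le r_0$ so that $\beta(s)\le\sigma\vartheta s/C_0$ for $s\le\bar s$. The residual reaches $\bar s$ in $O(1)$ iterations. It remains to count the iterations with $\varepsilon<s_k\le\bar s$.

By Theorem 1 and (5), at most $O(\omega(\varepsilon))$ of them have $s_k\in(\vartheta d_i,d_i/\vartheta)$ for some $i$. In each of the others, Lemma 2 shows that the unit step is accepted and that one of three cases occurs.

**Case 1:** $s_{k+1}\le C_0\beta(s_k)$. For $s\le\bar s$, we have $C_0\beta(C_0\beta(s))\le\sigma\beta(s)$. Two such iterations therefore achieve at least one step of the scalar recursion. This case occurs at most $2\Lambda(\varepsilon)$ times.

**Case 2:** For some $i$, $s_k\ge d_i/\vartheta$ and $s_{k+1}\le C_0d_i<d_i/\vartheta$. This occurs at most once for each $i$.

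**Case 3:** For some $i$, $s_k\le\vartheta d_i$ and $s_{k+1}\le C_0s_k^2/d_i$. Then $C_0s_k/d_i\le1/2$, and the next value of this quantity is at most its square. Since $d_i\le C$, this occurs $O(\log\log(1/\varepsilon))$ times for each $i$.

Adding these counts and using (11) proves (a). □

## 4. Worst-case test problems

We now show that the term $\omega(\varepsilon)$ is necessary. Three variables will circle the points $x_i=F_i(x)$ at a distance of order $\mu$, which forces steps of order $\mu/\|H\|$. Four further variables lead the algorithm into this cycle. One of them also supplies the decrease that the Armijo test requires.

Put
$$\psi(a)=a-\sqrt{1+a^2},\qquad T(v)=\operatorname{diag}(\psi'(v_1),\psi'(v_2),\psi'(v_3)).$$
Note that $\phi_1(\mu,a,b)=2a+\mu\psi((b-a)/\mu)$. Let $Q$ be the cyclic shift, $Qv=(v_2,v_3,v_1)^T$.

**Lemma 3.** *There are a circulant $P$-matrix $A$ of order three, a number $\ell>0$ and a vector $v^*$ with the following properties. We have $Ae=2e$, the matrix $B=2(A-I)^{-1}$ exists, and*
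$$G(v)=v+\ell\,(B+T(v))^{-1}e$$
*is defined on $R^3$. Moreover, $G(v^*)=Qv^*\ne v^*$, and $Q^TG'(v^*)$ has spectral radius less than one.*

*Proof.* For a large number $U$, let
$$v^*=U(5,14,-4)^T,\qquad y=(1,-2,1)^T,\qquad\rho=\tfrac13e^TT(v^*)y.$$
Then $Qv^*-v^*=9Uy$. Let $B$ be the circulant matrix whose second column is
$$\tfrac13\big((2-\rho)e+T(v^*)y\big).$$
The entries of this column sum to $2$, so $Be=2e$. Since $y=e-3(0,1,0)^T$, we also have
$$(B+T(v^*))y=\rho e.$$

As $U\to\infty$, we have $T(v^*)\to\operatorname{diag}(0,0,2)$ and $\rho\to2/3$. Consequently,
$$B\to\frac29\begin{pmatrix}2&2&5\\5&2&2\\2&5&2\end{pmatrix},\qquad A:=I+2B^{-1}\to\frac13\begin{pmatrix}1&7&-2\\-2&1&7\\7&-2&1\end{pmatrix},$$
$$(B+T(v^*))^{-1}\to W:=\frac12\begin{pmatrix}4&1&-2\\-17&4&7\\7&-2&-2\end{pmatrix}.$$
The principal minors of the limit of $A$ are $1/3$, $5/3$ and $14$. Thus $A$ is a $P$-matrix for large $U$. The identity
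$$(B+T(v))(A-I)=2I-T(v)+T(v)A$$
and the determinant argument of Lemma 1 show that $G$ is defined everywhere. With $\ell=9U\rho>0$, we obtain $G(v^*)=Qv^*$.

Since $\psi''(a)=-(1+a^2)^{-3/2}$, differentiation gives
$$G'(v^*)=I+9U^{-2}\big(WD+o(1)\big),\qquad D=\operatorname{diag}\Big(\frac1{125},-\frac2{2744},\frac1{64}\Big).$$
The matrix $Q^T$ has the three cube roots of unity as simple eigenvalues. It has orthonormal eigenvectors $w_0=e/\sqrt3$, $w_1$ and $w_2=\overline{w_1}$. By first-order perturbation of simple eigenvalues, the eigenvalues of $Q^TG'(v^*)$ have moduli
$$1+9U^{-2}\operatorname{Re}\alpha_j+o(U^{-2}),\qquad\alpha_j=\overline{w_j}^{\,T}WDw_j.$$
Here
$$\alpha_0=\tfrac13e^TWDe=\frac1{128}-\frac1{125}-\frac1{2744}<0,$$
$$\operatorname{Re}\alpha_1=\operatorname{Re}\alpha_2=\tfrac12\big(\operatorname{tr}(WD)-\alpha_0\big)=\frac32\Big(\frac3{16000}-\frac1{2744}\Big)<0.$$
Any sufficiently large $U$ therefore has the required properties. □

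Fix $A,\ell,v^*$ as in Lemma 3. Since $G(Qv)=QG(v)$, the points $v^*,Qv^*,Q^2v^*$ form an attracting cycle of $G$. Writing $\Delta v=G(v)-v$, define the linearization error
$$\Gamma(v,\alpha)=\sum_{i=1}^3\big[\psi(v_i)+\alpha\psi'(v_i)\Delta v_i-\psi(v_i+\alpha\Delta v_i)\big].$$
The function $\Gamma(v^*,\cdot)$ is strictly convex and vanishes at zero. Also, $\Gamma(v^*,1)=9Ue^TT(v^*)y=3\ell$. Hence $\delta\Gamma(v^*,1/\delta)>3\ell$.

For $f>0$, put
$$\chi=\frac{2f^2}{\delta\ell(1+3f^2)}.$$
As $f$ varies, $3\ell\chi$ takes every value in $(0,2/\delta)$. We can therefore fix $f$ so that
$$\chi\,\Gamma(v,1)<1-\tau<\chi\,\delta\,\Gamma(v,1/\delta)\tag{12}$$
at $v=v^*$, and thus by symmetry on the whole cycle. Because the cycle is attracting, it has a compact neighborhood $\mathcal U$ on which (12) holds and which satisfies $G(\mathcal U)\subset\operatorname{int}\mathcal U$.

**Problem 4.1.** Let $J=\{5,6,7\}$ and
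$$c_1=\frac{f(2-\delta)}\delta,\qquad c_2=\frac{2f(1-\delta)}\delta,\qquad c_3=1+2f,\qquad c_4=\frac{2c_3}{1-\delta}.$$
Define $F(x)=Mx+q$ on $R^7$ by specifying $u(x)=F(x)-x$:
$$\begin{aligned}u_1&=q_1,\qquad u_2=x_1+q_2,\qquad u_3=x_2+q_3,\\u_4&=-x_1-x_2-c_4x_3+q_4,\\u_J&=(A-I)x_J+\big(-(1+c_1)x_1-x_2+c_1x_3\big)e+q_J.\end{aligned}$$

The matrix $M$ is block triangular with diagonal blocks $1,1,1,1,A$. It is thus a $P$-matrix, and it depends only on $\delta$ and $\tau$.

The vector $q$ will be close to a small multiple of
$$\bar q(\kappa)=(\kappa',\ \kappa,\ 1,\ -c_3,\ c_2e),\qquad\kappa'=4\kappa/g(1),\qquad\kappa\in[\kappa_0,\kappa_1].$$
Here $\kappa_0=2c_3/g(1)>2$. With $\varrho(\kappa)=\sqrt{\kappa^2+(\kappa-1)^2}$, the endpoint $\kappa_1>\kappa_0$ is defined by
$$\delta(1-\delta)\varrho(\kappa_1)=\varrho(\kappa_0).$$
Put $c_5=1+\|\bar q(\kappa_1)\|$ and $m(x)=\min\{x,F(x)\}$. Table 1 lists four points used below. The last one is $\xi=(1-\delta)\xi^2+\delta\xi^3$.

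**Table 1.** Values in Problem 4.1 for $q=\bar q(\kappa)$

| $x$ | $u(x)$ | $m(x)$ |
|---|---|---|
| $\xi^1=(0,-\kappa,0,0,0)$ | $(\kappa',\kappa,1-\kappa,\kappa-c_3,(\kappa+c_2)e)$ | $(0,-\kappa,1-\kappa,0,0)$ |
| $\xi^2=(0,0,-1,0,0)$ | $(\kappa',\kappa,1,c_4-c_3,-fe)$ | $(0,0,-1,0,-fe)$ |
| $\xi^3=(0,0,0,0,-c_2e/2)$ | $(\kappa',\kappa,1,-c_3,c_2e/2)$ | $(0,0,0,-c_3,-c_2e/2)$ |
| $\xi=(1-\delta)(0,0,-1,0,-fe)$ | $(\kappa',\kappa,1,c_3,0)$ | $\xi$ |

In Lemmas 4–6, we assume that $\omega(s)\to\infty$ as $s\to0$, and we fix $x^0$ with $x_5^0=x_6^0=x_7^0$. We first choose a small number $\theta>0$ and then take $\varepsilon$ small in terms of $\theta$. Constants may depend on $M$ and $x^0$. Except for $C_\theta$, they do not depend on $\theta$, $\varepsilon$, $q$ or $\kappa$.

Because $F$ is affine, (3) and (6) show that the full Newton point $\tilde z=z+\Delta z$ is characterized by
$$\tilde\mu=\beta(s),\qquad\nabla\phi(\zeta_i)^T\tilde\zeta_i=\phi_2(\zeta_i)\quad\text{for all }i.\tag{13}$$

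The next lemma follows the algorithm until the residual is comparable to $q$.

**Lemma 4.** *For every sufficiently small $\theta$, there is $C_\theta$ such that, for every sufficiently small $\varepsilon$, some $h\in[\varepsilon/\theta,C_\theta\varepsilon]$ has the following property. Whenever $\|q\|\le c_5h$, some iterate $z^K$ satisfies*
$$\mu_K=O(\theta h),\qquad x^K=O(h),\qquad x_i^K=-\pi_iu_i(x^K)+O(\theta h)\quad\text{for all }i,\tag{14}$$
*where $\pi\in[0,1]^7$, $\pi_1=1/2$ and $\pi_5=\pi_6=\pi_7$.*

*Proof.* Let $\|q\|\le1$. By (9), $\|x^*\|\le C\|q\|$. Lemma 2 then gives
$$\|H(\tilde z)\|\le C(\beta(s)+\|q\|).\tag{15}$$
Thus there are constants $C_1,\hat s>0$ such that the unit step is accepted whenever $C_1\|q\|\le s\le\hat s$.

*Reference sequences.* By Theorem 1, there is $k_0$ with $s_{k_0}\le\hat s$ for all $\|q\|\le1$. Since $s_k\ge r_k$, the same theorem allows only finitely many strings $(\lambda_0,\dots,\lambda_{k_0-1})$. Retain those that occur in every neighborhood of $q=0$, and let $j_0$ be their number. For small $q$, no other string occurs.

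For each retained string, define $\bar z^k$ by applying (6) with $q=0$, using that string of steps and unit steps thereafter. Fix $k$, and consider a run with the same string and sufficiently small $q$. Its steps with indices $k_0,\dots,k-1$ are unit steps, because $s_j\ge r_j$. The Newton direction is locally Lipschitz in $(z,q)$ for $\mu>0$, by (5). Hence
$$E_k:=\|z^k-\bar z^k\|+\|q\|=O(\|q\|)\quad\text{for each fixed }k,\tag{16}$$
with a constant that may depend on $k$.

In particular, the reference points are limits of actual iterates. Passing to the limit in (7), (15) and Lemma 1, and using $\bar\mu_{k+1}=\beta(\bar s_k)$, we obtain for $k>k_0$
$$\bar s_k=\Theta(\bar\mu_k),\qquad\|\bar z^k\|\le C\bar\mu_k,\qquad\bar\mu_k^2\le C\bar\mu_{k+1},\qquad\bar\mu_{k+1}/\bar\mu_k\to0.\tag{17}$$

*A bound uniform in $k$.* Suppose that $k>k_0$ and $E_k\le c\bar\mu_k$, with $c$ sufficiently small. Then $\mu_k\ge\bar\mu_k/2$, $|s_k-\bar s_k|\le CE_k\le\bar s_k/2$, and $\lambda_k=1$. By (2), (5) and (17),
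$$\begin{aligned}|\mu_{k+1}-\bar\mu_{k+1}|&\le C\bar\mu_{k+1}E_k/\bar\mu_k,\\ \|\nabla\phi(\zeta_i^k)-\nabla\phi(\bar\zeta_i^k)\|&\le CE_k/\bar\mu_k,\\ |\phi_2(\zeta_i^k)-\phi_2(\bar\zeta_i^k)|&\le C\bar\mu_kE_k\le C\bar\mu_{k+1}E_k/\bar\mu_k.\end{aligned}\tag{18}$$
Subtract the two copies of (13). Since $\bar\zeta_i^{k+1}=O(\bar\mu_{k+1})$, we get
$$\nabla\phi(\zeta_i^k)^T(\zeta_i^{k+1}-\bar\zeta_i^{k+1})=O(\bar\mu_{k+1}E_k/\bar\mu_k).$$
The bound on the inverse Jacobian now yields
$$E_{k+1}\le C(\bar\mu_{k+1}/\bar\mu_k)E_k+C\|q\|.$$
Fix $k_1>k_0$ so that the coefficient of $E_k$ is at most $1/2$ for all $k\ge k_1$ and all reference sequences. Starting from (16) at $k_1$, induction gives constants $C_2,C_3$ such that
$$E_k,\ E_{k+1}\le C_2\|q\|\qquad\text{if }k\ge k_1\text{ and }\bar\mu_k\ge C_3\|q\|.\tag{19}$$

*Choice of $h$.* Put $h_j=\varepsilon\theta^{-3j-1}$ for $j=0,\dots,j_0$. The intervals $[\theta h_j,h_j/\theta]$ are disjoint. For small $\varepsilon$, the last relation in (17) shows that each sequence $\{\bar\mu_k\}$ has at most one term in their union. So one of these intervals contains no term of any reference sequence. Let $h$ be the corresponding $h_j$.

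Given $\|q\|\le c_5h$, take its reference sequence and the last index $k$ with $\bar\mu_k>h/\theta$. For small $\varepsilon$ we have $k\ge k_1$. By the choice of $h$, $\bar\mu_{k+1}<\theta h$. Relations (17)–(19) give
$$\mu_{k+1}=O(\theta h),\qquad x^{k+1}=O(h),$$
$$\nabla\phi(\zeta_i^k)=\nabla\phi(\bar\zeta_i^k)+O(\theta),\qquad\phi_2(\zeta_i^k)=O(\bar\mu_k^2)=O(\theta h).$$
Equation (13) now gives (14), with $K=k+1$ and $\pi_i=\phi_b/(\phi_a+\phi_b)$ evaluated at $\bar\zeta_i^k$.

For $q=0$, we have $F_1(x)=x_1$, so $\pi_1=1/2$. The reference iteration and its starting point are invariant under the cyclic shift of the coordinates in $J$. Hence $\pi_5=\pi_6=\pi_7$. □

We now specify $q$. Take $h$ from Lemma 4, with $\varepsilon$ so small that $h\le\theta$ and $\beta(h)\le\theta h$. For $\kappa\in[\kappa_0,\kappa_1]$, put
$$\hat\mu=(1-\delta)\beta\big(2h\varrho(\kappa)\big)+\delta\beta\big(2h\sqrt{1+3f^2}\big),\qquad R=2(1-\delta)h,\qquad\hat\lambda=\frac{\delta\ell\hat\mu}{2fR}.\tag{20}$$
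By (5), $\hat\mu=\Theta(\beta(h))$ and $\hat\lambda=\Theta(1/\omega(h))=O(\theta)$. For small $h$, Assumption 1(c) gives
$$\hat\mu(\kappa_1)\ge(1-\delta)\frac{\varrho(\kappa_1)}{\varrho(\kappa_0)}\beta\big(2h\varrho(\kappa_0)\big)\ge\frac{\hat\mu(\kappa_0)}\delta.$$
By continuity, we can fix $\kappa$ so that $\hat\lambda$ is an integer power of $\delta$. Finally, set
$$q=h\bar q(\kappa)+\hat\mu\,(0,0,0,0,w),\qquad w=\big((1-\delta)I+\delta A^{-1}\big)^{-1}v^*.\tag{21}$$
The inverse exists because $A$ is a $P$-matrix. Also, $\|q\|\le c_5h$ for small $\theta$.

**Lemma 5.** *For the vector (21) and sufficiently small $\theta$, the three steps starting from $z^K$ have sizes $1,1,\delta$, and*
$$x^{K+3}=h\xi+O(\theta h),\qquad\mu_{K+3}=(1+O(\theta))\hat\mu,\qquad u_J(x^{K+3})=\hat\mu\,(v^*+O(\theta)).$$

*Proof.* We use two estimates at points with $x=O(h)$ and $\mu=O(\theta h)$. The first follows from the definition of $\phi$:
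$$H(z)=(0,2m(x))+O(\theta h).\tag{22}$$

For the second, suppose also that $z$ is an iterate and $|u_i(x)|\ge ch$ for all $i$. Define the Newton-min point $x^\sharp$ by
$$x_i^\sharp=0\ \text{ if }u_i(x)>0,\qquad F_i(x^\sharp)=0\ \text{ if }u_i(x)<0.$$
Then
$$\|\tilde x-x^\sharp\|\le C\big(\mu^2/h+h\mu+h\|m(x)_+\|\big).\tag{23}$$
To see this, call the larger of $x_i,F_i(x)$ the argument $a$ and the smaller the argument $b$. Since $0<S(\mu,b)\le\mu+2b_+$, we have
$$\phi_b\ge1,\qquad\phi_a=O(\mu^2/h^2+\mu+b_+),\qquad\phi_\mu=O(\mu/h+h),\qquad\phi_2=O(h\mu+hb_+).$$
In (13), $\tilde\mu\le\mu$ and $\tilde a=O(h)$. Thus $|\tilde b|$ is bounded by the right side of (23). The linear system defining $x^\sharp$ has a bounded inverse, which proves (23).

*First step.* We read the signs of $u(x^K)$ from (14). Measure all quantities in units of $h$ and omit errors $O(\theta)$. Put $Y=\kappa'/2-\kappa\ge\kappa$. Then, successively,
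$$u_1=\kappa',\qquad x_1=-(Y+\kappa),\qquad u_2=-Y,\qquad0\le x_2\le Y,$$
$$1\le u_3\le Y+1,\qquad-(Y+1)\le x_3\le0,\qquad u_4\ge\kappa-c_3\ge1.$$
Moreover, $u_J=(A-I)x_J+\alpha e$, where
$$\alpha\ge(1+c_1)(Y+\kappa)-Y-c_1(Y+1)\ge\kappa.$$
Since $x_J=-\pi_5u_J$, we get $((1-\pi_5)I+\pi_5A)u_J=\alpha e$. This matrix has a bounded inverse and $Ae=2e$. Hence $u_J=\alpha e/(1+\pi_5)\ge e$.

Returning to the original units, we see that only $u_2$ is negative. So $x^\sharp=h\xi^1$, and (23) gives $\tilde x=h\xi^1+O(\theta h)$. By (22),
$$g(1)s_K\ge4\kappa h-O(\theta h),\qquad\|H(\tilde z)\|=2h\varrho(\kappa)+O(\theta h).$$
Since $\varrho(\kappa)<\sqrt2\,\kappa$, the unit step is accepted. Also, $\mu_{K+1}=\beta(s_K)=O(\beta(h))$.

*Second step.* By Table 1, only $u_3$ is negative at $x^{K+1}$, and $m(x^{K+1})_+=O(\theta h)$. Thus $x^\sharp=h\xi^2$. By (5), the error in (23) is
$$O\big(\beta(h)^2/h+h\beta(h)+\theta h^2\big)=O(\theta\hat\mu).$$
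The unit step is accepted because $\|m(\xi^2)\|=\sqrt{1+3f^2}<c_3\le g(1)\kappa/2$. Therefore
$$x^{K+2}=h\xi^2+O(\theta\hat\mu),\qquad\mu_{K+2}=(1+O(\theta))\,\beta\big(2h\varrho(\kappa)\big).$$

*Third step.* The negative components of $u$ are now those in $J$. The same error estimate gives
$$\tilde x=h\xi^3-\hat\mu\,(0,0,0,0,A^{-1}w)+O(\theta\hat\mu).$$
The unit step is rejected, because $\|m(\xi^3)\|\ge c_3>\|m(\xi^2)\|$. The step $\delta$ is accepted, because $\|m(\xi)\|=(1-\delta)\|m(\xi^2)\|$ and $1-\delta<g(\delta)$.

This gives the assertion about $x^{K+3}$, and (10) and (20) give the one about $\mu_{K+3}$. Finally, the last row of Table 1 shows that the terms of order $h$ in $u_J$ cancel exactly. Hence
$$u_J(x^{K+3})=\hat\mu\big(w-\delta(A-I)A^{-1}w\big)+O(\theta\hat\mu)=\hat\mu v^*+O(\theta\hat\mu).\qquad\square$$

**Lemma 6.** *For sufficiently small $\theta$, each of the $\lfloor\theta/\hat\lambda\rfloor$ iterations starting from $z^{K+3}$ has $\lambda_k=\hat\lambda$ and $s_k\ge(1-\delta)h$.*

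*Proof.* We prove by induction that these assertions hold and that $v:=u_J(x)/\hat\mu$ stays in $\mathcal U$. Initially, $v\in\mathcal U$ by Lemma 5.

Consider an iterate $z$ reached after at most $\theta/\hat\lambda$ steps of size $\hat\lambda$. The residual decreases, so every direction so far, including the current one, satisfies $\|\Delta z\|\le Ch$ and $|\Delta\mu|\le\mu$. Consequently,
$$x=h\xi+O(\theta h),\qquad\mu=(1+O(\theta))\hat\mu,$$
with constants independent of the number of steps. Put $\nu=(0,0,1,0,fe)/\sqrt{1+3f^2}$. By (22),
$$s=R\sqrt{1+3f^2}\,(1+O(\theta)),\qquad H(z)/s=-(0,\nu)+O(\theta).\tag{24}$$
In particular, $s\ge(1-\delta)h$.

*The direction.* Since $\Delta\mu=O(\theta h)$ and $\nabla\phi_2=O(h)$, equation (6) gives
$$2\Delta x_i+\psi'(u_i/\mu)\Delta u_i=-\Phi_i(z)+O(\theta h),$$
where $\Delta u=(M-I)\Delta x$. For $i\le4$, we have $u_i\ge h/2$, so $\psi'(u_i/\mu)=O(\theta^2)$. Thus
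$$\Delta x_1=O(\theta h),\qquad\Delta x_2=O(\theta h),\qquad\Delta x_3=R/2+O(\theta h).$$
The definition of $u_J$ and the identity $Be=2e$ give
$$2\Delta x_J=B\Delta u_J-c_1Re+O(\theta h).$$
Since $f+c_1=2f/\delta$, the equations for $J$ become
$$(B+T(v))\Delta u_J=\frac{2fR}\delta\,e+O(\theta h).$$
By (20), this means
$$v+\hat\lambda\,\Delta u_J/\hat\mu=G(v)+O(\theta).\tag{25}$$

*The line search.* Let $\Delta\zeta_i=\tilde\zeta_i-\zeta_i$, and define
$$\mathcal E_i(\lambda)=\phi_1(\zeta_i)+\lambda\nabla\phi_1(\zeta_i)^T\Delta\zeta_i-\phi_1(\zeta_i+\lambda\Delta\zeta_i),\qquad\mathcal E(\lambda)=\frac1s\sum_i\nu_i\mathcal E_i(\lambda).$$
Each $\mathcal E_i$ is convex, vanishes at zero, and satisfies $0\le\mathcal E_i(\lambda)\le C\lambda h$. Since $\nu\ge0$, the quotient $\mathcal E(\lambda)/\lambda$ is nondecreasing.

The centering term and the linearization error of $\phi_2$ are $O(\theta\lambda h)$. Hence, uniformly for $0<\lambda\le1$,
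$$H(z+\lambda\Delta z)=(1-\lambda)H(z)-\big(0,\mathcal E_1(\lambda),\dots,\mathcal E_7(\lambda)\big)+O(\theta\lambda h).$$
Taking the inner product with $H(z)/s$ and using (24), we obtain
$$\|H(z+\lambda\Delta z)\|/s\ge1-\lambda+\mathcal E(\lambda)-C\theta\lambda.\tag{26}$$
For $\lambda\le1/2$, the vector inequality $\|a+b\|\le\|a\|+a^Tb/\|a\|+\|b\|^2/(2\|a\|)$ also gives
$$\|H(z+\lambda\Delta z)\|/s\le1-\lambda+\mathcal E(\lambda)+C\theta\lambda+C\lambda^2.\tag{27}$$

Now take $\lambda=\alpha\hat\lambda$ with $\alpha\in\{1,1/\delta\}$. Along this step $u_3\ge h/2$, so the gradient of $\phi_1$ in the third equation varies by $O(\theta)$. Thus $\mathcal E_3(\lambda)=O(\theta\lambda h)$. The parameter $\mu$ changes by $O(\theta\hat\mu)$, so (25) gives
$$\sum_{i\in J}\mathcal E_i(\lambda)=\hat\mu\big(\Gamma(v,\alpha)+O(\theta)\big).$$
Using (20) and (24), we conclude that
$$\frac{\mathcal E(\alpha\hat\lambda)}{\alpha\hat\lambda}=\chi\,\frac{\Gamma(v,\alpha)}\alpha+O(\theta).$$

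The inequalities (12) hold with a uniform margin on the compact set $\mathcal U$. For small $\theta$, (27) and (4) therefore show that $\hat\lambda$ passes test (7). By (26) and the monotonicity of $\mathcal E(\lambda)/\lambda$, every $\lambda\in[\hat\lambda/\delta,1]$ fails it. Since $\hat\lambda$ is a power of $\delta$, the algorithm selects $\hat\lambda$.

Finally, $G(\mathcal U)$ is a compact subset of $\operatorname{int}\mathcal U$. By (25), the next value of $v$ lies in $\mathcal U$. This completes the induction. □

**Theorem 3.** *Let $M$ be the matrix of Problem 4.1, which depends only on $\delta$ and $\tau$. Fix $t\ge0$, $\sigma\in(0,1]$, $\mu_0>0$, a function $\beta$ satisfying Assumption 1, and $x^0\in R^7$ with $x^0_5=x^0_6=x^0_7$. There is $c>0$ with the following property. For every sufficiently small $\varepsilon$, there is $q$ with $\|q\|\le1$ such that Algorithm 2.1, applied to $F(x)=Mx+q$, needs at least $c\,\varepsilon/\beta(\varepsilon)$ iterations to reach $\|H\|\le\varepsilon$.*

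*Proof.* If $\omega$ is bounded near zero, the claim is trivial. Otherwise, fix $\theta<1-\delta$ small enough for Lemmas 4–6, and take $q$ from (21). During the iterations of Lemma 6, we have $s_k\ge(1-\delta)\varepsilon/\theta>\varepsilon$. Their number is $\lfloor\theta/\hat\lambda\rfloor\ge c\theta\,\omega(h)$ for small $\varepsilon$. By Assumption 1(b),
$$\omega(h)\ge\frac\varepsilon h\,\omega(\varepsilon)\ge\frac{\omega(\varepsilon)}{C_\theta}.\qquad\square$$

**Theorem 4.** *There is $L_0$, depending only on $\delta$ and $\tau$, such that for all fixed $n\ge7$, $L\ge L_0$ and $\beta$ satisfying Assumption 1,*
$$N(\varepsilon)=\Theta\Big(\frac\varepsilon{\beta(\varepsilon)}+\Lambda(\varepsilon)\Big)\qquad(\varepsilon\to0).$$

*Proof.* The upper bound is Theorem 2(a), and every run needs at least $\Lambda(\varepsilon)$ iterations. Choose $L_0\ge\max\{1,\|M\|\}$ so that all principal minors of $M$ are at least $1/L_0$. For $n=7$, apply Theorem 3 with $x^0=0$.

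For $n>7$, append the components $F_i(x)=x_i+q_1$, each started at zero. They are copies of the first coordinate throughout the iteration. In Table 1 they have $x_i=m_i=0$ and $u_i=\kappa'$, and at $z^K$ they only add to the residual. The proofs of Lemmas 4–6 therefore apply without change. □

**Corollary 2.** *Under the hypotheses of Theorem 4, the following statements hold.*

*(a) For the centering function (8), $N(\varepsilon)=\Theta(\log(1/\varepsilon))$. If $\beta(s)=\Theta(s^p)$ as $s\to0$, with $1<p\le2$, then $N(\varepsilon)=\Theta(\varepsilon^{1-p})$.*

*(b) If $s_{k+1}=O(s_k^p)$ with $p>1$ on even one problem of the class, then*
$$\limsup_{\varepsilon\to0}\varepsilon^{p-1}N(\varepsilon)>0.$$

*(c) For every $\beta$ satisfying Assumption 1 and all small $\varepsilon$,*
$$N(\varepsilon)\ge c\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$
*This order is attained by*
$$\beta(s)=\min\Big\{\mu_0,\ \frac{\gamma s}{\sqrt{\log(3+1/s)}}\Big\},\qquad0<\sigma\gamma<1-\tau.$$
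*With this choice, the residuals also converge Q-superlinearly on every problem of the class.*

*Proof.* Part (a) follows from Theorem 4 and (11).

For (b), Theorem 1 gives $\sigma\beta(s_k)\le Cs_k^p$ along the given run. Thus $\omega(s_k)\ge cs_k^{1-p}$, and we apply Theorem 4 with $\varepsilon=s_k$.

For the lower bound in (c), use the term $\omega(\varepsilon)$ when $\omega(\varepsilon)\ge\log(1/\varepsilon)$, and use (11) otherwise.

The displayed function satisfies Assumption 1, because $\log(3+1/s)$ is decreasing and exceeds one, while $s^2\log(3+1/s)$ is increasing. For this function, $\omega(\varepsilon)=O(\sqrt{\log(1/\varepsilon)})$. Since $r_k\le\eta^kr_0$, we have $r_{k+1}\le Cr_k/\sqrt k$ for large $k$. Hence $\log(1/r_k)\ge ck\log k$, and
$$\Lambda(\varepsilon)=O\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big).$$
Theorem 2 gives both the upper bound and the superlinear convergence. □

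Thus, within Assumption 1, a change of centering function can improve the worst-case count of the method of [14] by a factor of order $\log\log(1/\varepsilon)$, and by no more. The hard vector $q$ depends on $\varepsilon$, as Theorem 2(b) shows it must for the power-law bounds. The construction uses Armijo backtracking and a matrix that is not positive semidefinite. We make no claim about other line searches or about the subclass of monotone problems.
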